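# Near-Optimal Distributed Decision-Making: The Case of General Communication Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the load balancing problem of Papadimitriou and Yannakakis for any number $n$ of agents and any undirected *communication graph*. Each agent holds a uniform input from $[0,1]$, sees the inputs of its neighbors, and drops its own input into one of two bins of capacity $\delta$. The *loss* is the probability that a bin overflows although the total input is at most $2\delta$. We prove that very small loss requires large *cliques*, however dense the graph. If at most half of the agents lie in cliques of more than $w$ vertices, and $1\le\delta\le (n-1)/2$, then every algorithm has loss at least $2^{-O(w^2+w\log n)}$ times the density of the total input at $2\delta$. Conversely, for $\delta=n/4$, disjoint cliques of size $k\ge C\log n$ that cover 51% of the agents give loss $2^{-\Omega(k)}$.

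For $\delta=\alpha n$ with fixed $0<\alpha<1/2$, our bounds characterize the vertex-transitive graphs whose loss, normalized by that density, is $2^{-n^{\Omega(1)}}$. They also characterize the arbitrary graphs on which this holds for every linear-size set of participants. They imply that normalized loss at most $2^{-n^{1-\varepsilon}}$ is NP-hard to distinguish from normalized loss at least $2^{-n^{\varepsilon}}$. Finally, we show that every inverse polynomial loss is attainable with bounded clique number.

## 1 Introduction

In *distributed decision-making*, agents with a common objective must act on different parts of the input. Papadimitriou and Yannakakis [14] proposed to measure the *value of information* by comparing the best performance attainable under different patterns of communication. Their test problem has three agents, each of which must place a random input into one of two bins without causing an overflow. Georgiades, Mavronicolas and Spirakis [7] passed to $n$ agents and bins of capacity $\delta$. They computed the *winning probability* of oblivious and single-threshold algorithms when there is no communication, and left general patterns for future work.

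The question behind both papers is which feature of a pattern makes it valuable. The obvious candidate is the number of inputs that an agent sees. Irani and Rabani [9] studied related problems from this viewpoint, asking for the best graph under a bound on the degree. In this work, we treat arbitrary graphs and arbitrary algorithms, and show that near-optimal decisions need something else: large groups of agents who all see *one another*.

No algorithm wins when the total input $S$ exceeds $2\delta$. We therefore write the optimal winning probability on a graph $G$ as
$$\mathbf{Pr}(S\le2\delta)-f_n(2\delta)\,2^{-V},$$
where $f_n$ is the density of $S$, and call $V$ the *value* of $G$. Roughly speaking, the agents can use the available capacity to $V$ bits of precision. For $\delta=n/4$, the winning probability is $1/2-\Theta(2^{-V}/\sqrt n)$.

Our main result (Theorem 1) holds for all $1\le\delta\le(n-1)/2$. If at most half of the agents lie in cliques of more than $w$ vertices, then
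$$V=O(w^2+w\log n).$$
No assumption is made on the degrees or on the form of the algorithm. The converse (Theorem 2) holds for $\delta=\alpha n$ with fixed $0<\alpha<1/2$, which includes the ratio $\delta=n/3$ of the instances in [7,14]. If disjoint cliques of size $k\ge C\log n$ cover a fixed fraction of the agents greater than $\max\{1/2,2\alpha\}$, then $V=\Omega(k)$.

For such capacities we obtain four consequences (Corollaries 1–4).

- A vertex-transitive graph with clique number $\omega\ge C\log n$ has value between $\Omega(\omega)$ and $O(\omega^2)$.
- An arbitrary graph has value $n^{\Omega(1)}$ for every linear-size set of participants if and only if every linear-size set contains a clique of size $n^{\Omega(1)}$.
- Full information is fragile. The complete graph has value $\Omega(n)$, but deleting each link with probability $0.01$ leaves value $O(\log^2n)$ with high probability. For large $n$, disjoint cliques of size about $\log^3 n$ do better.
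- For every $\varepsilon>0$, it is NP-hard to distinguish value at least $n^{1-\varepsilon}$ from value at most $n^{\varepsilon}$.

We then show that the term $\log n$ in Theorem 1 is needed, with a coefficient that grows with $w$. For infinitely many fixed $r$, the balanced complete $r$-partite graph has value $\Omega(r^{1/3}\log n)$ at $\delta=n/4$ (Theorem 3).

With full information, our problem is random number partitioning, whose optimum is exponentially small [10,12]. Theorem 2 is built on Lueker's method [12]. The closest impossibility results are those of Gamarnik and Kızıldağ [6] and of Mallarapu and Sellke [13]. Like them, we use the fact that a perturbation of the input destroys a good partition. Their results concern stable or low-degree algorithms, and apply even to small success probabilities. Ours concerns the loss, but lets each decision be an arbitrary function of almost all inputs.

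We remove agents by taking iterated differences over a cube of inputs, a device familiar from multiparty communication complexity [1]. The new point is that the directions can be chosen adaptively, so that the difference never vanishes and the directions form a clique. Cliques also appear in other team problems, such as Chwe's model of collective action [3] and Feige's conjecture and partial results for a hat game on graphs [4]. Hutchcroft, Rospuskova and Tamuz [8] give a different structural criterion, amenability, for a local coordination game.

Some questions remain open. We do not close the gap between $\omega$ and $\omega^2$. For a single irregular graph, our two bounds may be far apart, since only Theorem 2 requires disjoint cliques. For directed patterns, our bound is in terms of a larger parameter than the size of a mutual clique (Remark 1).

## 2 Framework and Preliminaries

Throughout, $n\ge3$, logarithms are binary, $\mathbf e_j$ is the $j$-th unit vector, and $\omega(G)$ is the clique number of $G$.

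### 2.1 Model and Problem Definition

The agents are the vertices $1,\dots,n$ of an undirected graph $G$. The *input vector* $\mathbf x$ is uniform on $[0,1]^n$. An *algorithm* is a measurable map $\mathbf y:[0,1]^n\to\{0,1\}^n$ such that $y_i$ depends only on the inputs of $i$ and its neighbors. A randomized algorithm is a mixture of these, and so does no better.

Put $S(\mathbf x)=\sum_ix_i$. The loads of the bins are $S_1=\mathbf y(\mathbf x)\cdot\mathbf x$ and $S_0=S-S_1$. An input is *winning* if $S_0\le\delta$ and $S_1\le\delta$. The *loss* of an algorithm is the probability that $S\le 2\delta$ and the input is not winning. Let $L(G,\delta)$ be the infimum of the loss over all algorithms, and let $f_n$ be the density of $S$. The *value* of $G$ is
$$V(G,\delta)=\log\frac{f_n(2\delta)}{L(G,\delta)}.$$

### 2.2 Combinatorial Preliminaries

Fix an integer $w\ge1$. A nonzero vector $\mathbf g\in\mathbb Z^n$ is *simple* if all $|g_i|\le2^{w-1}$, and there is a clique $Q$ with $1\le|Q|\le w$ such that:

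- $\mathbf g$ is constant on the set of common neighbors of $Q$, which may be empty;
- $\mathbf g$ vanishes at all other vertices outside $Q$.

A simple vector is specified by $Q$ and at most $w+1$ integers. Hence the number of simple vectors is at most
$$M=n^w\,2^{(w+1)^2}.$$

We also use a theorem of Feige and Kilian [5], as derandomized by Zuckerman [15]. We state it for the complementary graph.

**Proposition 1 ([5,15]).** *For every $\varepsilon>0$, it is NP-hard to distinguish $n$-vertex graphs that can be partitioned into at most $n^\varepsilon$ cliques from those with clique number at most $n^\varepsilon$.*

### 2.3 Probabilistic Lemmas

**Lemma 1.** *Let $1\le s\le n-1$.*

*(a) If the entries of $\mathbf g\in\mathbb Z^n$ are not all equal, then the conditional density of $\mathbf g\cdot\mathbf x$ given $S=s$ is at most $n$.*

*(b) If $0\le u\le1/(2n)$, then $f_n(s-u)\ge f_n(s)/2$.*

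*Proof.* Given $S=s$, the input is uniform on a slice of the cube, which is a convex polytope of dimension $n-1$. Suppose $g_i\ne g_j$. The slice contains a point with $x_i=1$ and $x_j=0$, and also the point with these two entries exchanged. So $\mathbf g\cdot\mathbf x$ ranges over an interval of length at least $1$.

Let $\varphi$ be its density. By the Brunn–Minkowski theorem [2], $\varphi^{1/(n-2)}$ is concave on this interval, and therefore lies above the tent function with the same peak. Integrating gives $1\ge\max\varphi/(n-1)$, which proves (a).

Scaling by $1-u/s$ maps the slice at $s$ into the slice at $s-u$. Hence $f_n(s-u)\ge(1-u/s)^{n-1}f_n(s)$, which proves (b). ∎

The next lemma is a variant of a theorem of Lueker [12], and its proof follows his method of tracking the set of approximable targets.

**Lemma 2.** *Fix $D\ge1$ and $\gamma>0$. There is $c>0$ such that the following holds for all large $k$. Let $x_1,\dots,x_k$ be independent, with a common density on $[0,1]$ that lies between $1/D$ and $D$ and has mean $\mu$. Let $\gamma k\le t\le(\mu-\gamma)k$. Then, with probability at least $1-2^{-ck}$, some subset of the $x_i$ has sum in $[t-2^{-ck},t]$.*

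*Proof.* Let $r=\lfloor\gamma k/10\rfloor$, and form $2r$ disjoint pairs of inputs. Let $X_i$ be the second member of pair $i$ minus the first. The $X_i$ are independent, with density at least $b=1/(2D^2)$ on $[-1/2,1/2]$. Define $\eta$ by $\eta^3=(1-b/4)^r$, and put
$$I=[0,1/2],\qquad A_0=[0,\eta],\qquad A_i=A_{i-1}\cup\big((A_{i-1}+X_i)\cap I\big).$$
Every point of $A_i$ is within $\eta$ of a subset sum of $X_1,\dots,X_i$.

Condition on $A_{i-1}$, and let $a$ be its measure. The increment $d=|A_i|-a$ is at most $a$, and its mean is at least $ba(1/2-a)$. The potential $\phi_i=1/|A_i|-2$ therefore decreases by $d/(a(a+d))\ge d/(2a^2)$, and the mean decrease is at least $b\phi_{i-1}/4$. Hence
$$\mathbf E\,|I\setminus A_r|\le\mathbf E\,\phi_r\le(1-b/4)^r/\eta=\eta^2 .$$
With probability at least $1-\eta$ we have $|I\setminus A_r|<\eta$, and then every point of $I$ is within $2\eta$ of a subset sum. The same holds for the other $r$ pairs. So, with probability at least $1-2\eta$, every point of $[0,1]$ is within $4\eta$ of a subset sum of $X_1,\dots,X_{2r}$.

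By Hoeffding's inequality, the unpaired inputs add up to at least $t$ with probability $1-2^{-\Omega(k)}$. Start with the first member of every pair; these add up to at most $2r\le t-4\eta$. Add unpaired inputs until the next one would take the sum above $t-4\eta$. The remaining gap lies in $[0,1]$. Exchanging the members of suitable pairs now gives a sum in $[t-8\eta,t]$. ∎

## 3 Arbitrary Algorithms

In this section, $B$ is the set of agents that lie in a clique of more than $w$ vertices. We fix an algorithm $\mathbf y$, and define
$$\rho=\frac1{16n^2M},\qquad K=2^{w+2},\qquad h_t=\rho K^{t-w-1}\quad(0\le t\le w).$$
Note that $h_0+\dots+h_t\le2h_t$.

Let $\mathcal D$ be the set of displacements $\sum_{t=1}^wh_t\mathbf v_t$ in which each $\mathbf v_t$ has one of the forms $\mathbf 0$, $-\mathbf e_a$ or $\mathbf e_b-\mathbf e_a$. Then $|\mathcal D|\le(n^2+1)^w\le n^{3w}$, and no displacement in $\mathcal D$ increases the total input.

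### 3.1 From Winning Inputs to Cliques

We first show that an algorithm can win all around a nearly full input only if that input nearly satisfies one of a few linear equations.

**Lemma 3.** *Assume that:*

1. *$2\delta-h_0\le S(\mathbf x)\le2\delta$;*
2. *every point of $\mathbf x+\mathcal D$ lies in $[0,1]^n$ and is winning;*
3. *$\sum_{i\in B}x_i<S(\mathbf x)/2-h_0$.*

*Then $|\mathbf g\cdot\mathbf x|\le\rho$ for some simple vector $\mathbf g$.*

*Proof.* We choose agents $j_1,j_2,\dots$ one at a time. Given $j_1,\dots,j_t$, define the iterated difference
$$\mathbf g_t(\mathbf z)=\sum_{I\subseteq\{1,\dots,t\}}(-1)^{|I|}\;\mathbf y\Big(\mathbf z-\sum_{s\in I}h_s\mathbf e_{j_s}\Big).$$
We call the $2^t$ arguments of $\mathbf y$ the *corners* at $\mathbf z$. Thus $\mathbf g_0=\mathbf y$, and
$$\mathbf g_{t+1}(\mathbf z)=\mathbf g_t(\mathbf z)-\mathbf g_t(\mathbf z-h_{t+1}\mathbf e_{j_{t+1}}).$$

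We also move a base point, starting from $\mathbf z_0=\mathbf x$. After $t\ge1$ steps, the following will hold:

- $j_1,\dots,j_t$ are distinct and form a clique, and $j_1\notin B$; in particular, $t\le w$;
- $\mathbf z_t=\mathbf x+\sum_{s\le t}h_s\mathbf v_s$, where each $\mathbf v_s$ is $\mathbf 0$ or has the form $\mathbf e_{j_s}-\mathbf e_a$;
- $\mathbf g_t(\mathbf z_t)\ne\mathbf 0$.

*An estimate.* Suppose that $S(\mathbf z)=S(\mathbf x)$ and that all corners at $\mathbf z$ are winning. Each corner $\mathbf p$ has $S(\mathbf p)\ge2\delta-2h_t$. Since neither bin overflows, $\delta-2h_t\le\mathbf y(\mathbf p)\cdot\mathbf p\le\delta$. Also, $0\le\mathbf y(\mathbf p)\cdot(\mathbf z-\mathbf p)\le2h_t$. Hence $|\mathbf y(\mathbf p)\cdot\mathbf z-\delta|\le2h_t$. Summing with signs gives
$$|\mathbf g_t(\mathbf z)\cdot\mathbf z-\delta_t|\le2^{t+1}h_t,\tag{1}$$
where $\delta_0=\delta$ and $\delta_t=0$ for $t\ge1$.

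*The choice of two agents.* We look for agents $a,b$ at which $\mathbf g_t(\mathbf z_t)$ has different entries. For $t=0$, we require $a,b\notin B$. Such agents exist: each bin has load at least $S(\mathbf x)-\delta\ge S(\mathbf x)/2-h_0$, so by assumption 3 each bin is chosen by an agent outside $B$. For $t\ge1$, we require $a$ and $b$ to be common neighbors of $j_1,\dots,j_t$. If there is no such pair, we stop. If there is one, then $t<w$, because $j_1\notin B$.

*The step.* Put
$$\mathbf z'=\mathbf z_t+h_{t+1}(\mathbf e_b-\mathbf e_a),\qquad \mathbf z''=\mathbf z_t-h_{t+1}\mathbf e_a=\mathbf z'-h_{t+1}\mathbf e_b .$$
All corners at $\mathbf z_t$ and at $\mathbf z'$ belong to $\mathbf x+\mathcal D$, so (1) applies to both points. If $\mathbf g_t(\mathbf z_t)$ and $\mathbf g_t(\mathbf z')$ were the same vector $\mathbf g$, we would get
$$h_{t+1}\le h_{t+1}|g_b-g_a|=|\mathbf g\cdot(\mathbf z'-\mathbf z_t)|\le2^{t+2}h_t<Kh_t=h_{t+1},$$
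a contradiction. So at least one of these two vectors differs from $\mathbf g_t(\mathbf z'')$. If $\mathbf g_t(\mathbf z_t)$ does, take $j_{t+1}=a$ and $\mathbf z_{t+1}=\mathbf z_t$. Otherwise, take $j_{t+1}=b$ and $\mathbf z_{t+1}=\mathbf z'$. In both cases the three properties hold for $t+1$.

*The final vector.* The process stops at some $t$ with $1\le t\le w$. Let $\mathbf g=\mathbf g_t(\mathbf z_t)\neq\mathbf 0$ and $Q=\{j_1,\dots,j_t\}$. Half of the corners have each sign, so all $|g_i|\le2^{t-1}$. Since we stopped, $\mathbf g$ is constant on the common neighbors of $Q$. Any other agent $i\notin Q$ fails to see some $j_s$. The terms of $g_i$ then cancel in pairs that differ only in coordinate $j_s$, so $g_i=0$. Hence $\mathbf g$ is simple.

Finally, $\|\mathbf z_t-\mathbf x\|_1\le4h_w$, and (1) gives
$$|\mathbf g\cdot\mathbf x|\le2^{w+1}h_w+2^{w-1}\cdot4h_w=Kh_w=\rho,$$
as needed. ∎

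### 3.2 The Winning Probability

**Theorem 1.** *Let $1\le\delta\le(n-1)/2$, and assume that at most $n/2$ agents lie in cliques of more than $w$ vertices. Then*
$$V(G,\delta)\le2w^2+5w+10+(4w+2)\log n .$$
*In particular, this holds with $w=\omega(G)$.*

*Proof.* Let $\mathbf x$ be uniform on the slab
$$\Sigma=\{\mathbf x\in[0,1]^n:2\delta-h_0\le S(\mathbf x)\le2\delta\}.$$
By Lemma 1(b), $\mathsf{Vol}(\Sigma)\ge h_0f_n(2\delta)/2$. Condition on $S=s$, which lies in $[1,n-1]$. We bound the probabilities of three events with Lemma 1(a).

*(i) Some coordinate is within $\rho/4$ of $0$ or $1$.* This has probability at most $n^2\rho/2\le1/32$.

*(ii) Some simple $\mathbf g$ has $|\mathbf g\cdot\mathbf x|\le\rho$.* If all entries of $\mathbf g$ are equal, then $|\mathbf g\cdot\mathbf x|\ge s>\rho$. So this event has probability at most $2\rho nM\le1/24$.

*(iii) $\sum_{i\in B}x_i\ge s/2-h_0$.* This is impossible if $B$ is empty. Otherwise, take a set $B'$ disjoint from $B$ and of the same size. The events $\sum_{i\in B}x_i>s/2$ and $\sum_{i\in B'}x_i>s/2$ are disjoint and equally likely. So (iii) has probability at most $1/2+nh_0\le1/2+1/48$.

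Thus, on at least a quarter of $\Sigma$, none of the three events occurs. Take such an $\mathbf x$. A displacement in $\mathcal D$ changes each coordinate by at most $2h_w\le\rho/4$, so $\mathbf x+\mathcal D\subseteq[0,1]^n$. By Lemma 3, some point of $\mathbf x+\mathcal D$ is not winning. That point has total input at most $2\delta$.

Let $\mathcal L$ be the set of inputs that have $S\le2\delta$ and are not winning, so that the loss is $\mathsf{Vol}(\mathcal L)$. We have shown that the translates $\mathcal L-\mathbf d$, for $\mathbf d\in\mathcal D$, cover at least a quarter of $\Sigma$. Therefore
$$\mathsf{Vol}(\mathcal L)\ge\frac{h_0f_n(2\delta)}{8n^{3w}}=\frac{f_n(2\delta)}{2^7\,n^{4w+2}\,2^{(w+1)(2w+3)}} .$$
Since the algorithm was arbitrary, the theorem follows. ∎

**Remark 1.** In a directed pattern, call a sequence of distinct agents a *chain* if each sees all the earlier ones. Replace cliques by chains, and common neighbors of $Q$ by agents outside $Q$ that see all of $Q$. The same proof gives the same bound whenever at most $n/2$ agents start a chain of more than $w$ agents.

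## 4 Clique Algorithms

In this section, we fix constants $0<\alpha<1/2$ and $\max\{1/2,2\alpha\}<\beta<1$. We write $V(G)$ for the value when the capacity is $\alpha$ times the number of agents. The positive constants $c,C$ depend only on $\alpha$ and $\beta$, and $n$ is sufficiently large.

### 4.1 The Winning Probability

**Theorem 2.** *Assume that disjoint cliques, each of size at least $k\ge C\log n$, cover at least $\beta n$ agents. Then $V(G)\ge ck$.*

*Proof.* Let $n'$ agents be covered, and give each clique $Q$ the target $t_Q=\delta|Q|/n'$. Then $\alpha|Q|\le t_Q\le(\alpha/\beta)|Q|$, and $\alpha/\beta<\min\{2\alpha,1/2\}$.

The members of $Q$ put into bin $0$ a subset of their inputs with the largest sum not exceeding $t_Q$, breaking ties by a fixed rule. All other inputs go to bin $1$. Let $\Delta_Q\ge0$ be the shortfall of $Q$, and let $\Delta=\sum_Q\Delta_Q$. Then $S_0=\delta-\Delta$, so the loss is $\mathbf{Pr}(0\le2\delta-S<\Delta)$. If $S_Q$ is the total input of $Q$, then $\Delta_Q\le\max\{1,t_Q-S_Q\}$.

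Choose $\theta$ so that the probability density $e^{\theta x}/\Lambda$ on $[0,1]$ has mean $2\alpha$; here $\Lambda=\int_0^1e^{\theta x}dx$. This density lies between $1/D$ and $D$ for a constant $D$. Let $\tilde{\mathbf E}$ denote expectation for independent inputs with this density, and let $\tilde f\le D$ be the resulting density of $S$. A change of measure gives
$$\frac{L(G,\delta)}{f_n(2\delta)}\le\frac{\tilde{\mathbf E}\big[e^{\theta(2\delta-S)};\ 0\le2\delta-S<\Delta\big]}{\tilde f(2\delta)} .\tag{2}$$
A log-concave density with standard deviation $\sigma$ is at least $1/(8\sigma)$ at its mean [11, Lemma 5.5]. Since $\tilde f$ is log-concave with mean $2\delta$, the denominator is at least $1/(8\sqrt n)$.

By Lemma 2, there is $\eta=2^{-\Omega(k)}$ such that each event $\Delta_Q>\eta$ has probability at most $\eta$ under the new measure. Put $\theta^+=\max\{\theta,0\}$. We claim that, for some $p=2^{-\Omega(k)}$ and every $Q$,
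$$\tilde{\mathbf E}\big[e^{\theta^+\Delta_Q};\ \Delta_Q>\eta\big]\le p.$$
This is immediate if $\theta\le0$. If $\theta>0$, we use $e^{\theta\Delta_Q}\le e^\theta+e^{\theta(t_Q-S_Q)}$. Since $\Lambda\ge e^{\theta/2}$,
$$\tilde{\mathbf E}\,e^{\theta(t_Q-S_Q)}=e^{\theta t_Q}\Lambda^{-|Q|}\le e^{-\theta(1/2-\alpha/\beta)|Q|},$$
and the claim follows.

For $C$ large, $n\eta\le1$ and $np\le1$. The inputs with all $\Delta_Q\le\eta$ contribute at most $e^{\theta^+}Dn\eta$ to the numerator of (2). By independence of the cliques, the other inputs contribute at most
$$\sum_Q\tilde{\mathbf E}\big[e^{\theta^+\Delta};\ \Delta_Q>\eta\big]\le np\,(e^{\theta^+\eta}+p)^n=O(np).$$
So the right-hand side of (2) is $O(n^{3/2}(\eta+p))$, which is at most $2^{-ck}$ for $C$ large. ∎

The fraction one half in Theorem 1 is therefore best possible. Let $\delta=n/4$, and let the graph consist of one clique and isolated agents. Its value is $O(\log n)$ if the clique has $\lfloor n/2\rfloor$ agents. Its value is $\Omega(n)$ if the clique has any fixed fraction of the agents greater than one half.

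### 4.2 The Value of a Communication Graph

**Corollary 1 (Symmetric networks).** *If $G$ is vertex-transitive and $\omega=\omega(G)\ge C\log n$, then $c\,\omega\le V(G)\le C\omega^2$. A family of vertex-transitive graphs has value $n^{\Omega(1)}$ if and only if it has clique number $n^{\Omega(1)}$.*

*Proof.* Suppose that more than $(1-\beta)n$ agents are still uncovered. The image of a maximum clique under a random automorphism contains, on average, more than $(1-\beta)\omega$ of them. So we can greedily cover $\beta n$ agents by disjoint cliques of at least this size. Now apply Theorems 1 and 2. ∎

For arbitrary graphs, we ask that the network serve any large, known set of participants. For fixed $0<\gamma\le1$, define
$$V_\gamma(G)=\min_{|U|\ge\gamma n}V(G[U]),\qquad \omega_\gamma(G)=\min_{|U|\ge\gamma n}\omega(G[U]),$$
where $G[U]$ is the induced subgraph.

**Corollary 2 (Arbitrary networks).** *Every graph has $V_\gamma=O(\omega_\gamma^2+\omega_\gamma\log n)$. If $\omega_{(1-\beta)\gamma}\ge C\log n$, then $V_\gamma\ge c\,\omega_{(1-\beta)\gamma}$. Hence a family of graphs has $V_\gamma=n^{\Omega(1)}$ for every fixed $\gamma$ if and only if it has $\omega_\gamma=n^{\Omega(1)}$ for every fixed $\gamma$.*

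*Proof.* For the first bound, apply Theorem 1 to a set attaining $\omega_\gamma$. For the second, take any $U$ with $|U|\ge\gamma n$. We can remove cliques of size $\omega_{(1-\beta)\gamma}$ from $U$ as long as at least $(1-\beta)|U|$ agents remain. Now apply Theorem 2. ∎

The remaining corollaries use one observation. If $G$ is partitioned into $\chi$ cliques, then those of size at least $(1-\beta)n/\chi$ cover at least $\beta n$ agents. By Theorem 2, after adjusting the constants,
$$V(G)\ge cn/\chi\qquad\text{whenever } n/\chi\ge C\log n.\tag{3}$$

**Corollary 3 (Link failures).** *Delete each edge of the complete graph independently with probability $q>0$. With probability $1-o(1)$, the value is $O(q^{-2}\log^2n)$. If $(\log n)/n\le q\le1/(C\log n)$, then with probability $1-o(1)$ it is also $\Omega(1/q)$.*

*Proof.* The expected number of cliques of size $k$ is at most $(ne^{-q(k-1)/2})^k$. So $\omega=O(q^{-1}\log n)$ with probability $1-o(1)$, and Theorem 1 applies. In the stated range of $q$, Chernoff's bound shows that the deleted edges form a graph of maximum degree $O(qn)$. A greedy coloring of that graph partitions $G$ into $O(qn)$ cliques, and (3) applies. ∎

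**Corollary 4 (Complexity).** *For every $0<\varepsilon<1/2$, it is NP-hard to distinguish graphs with $V(G)\ge n^{1-\varepsilon}$ from graphs with $V(G)\le n^\varepsilon$.*

*Proof.* Use Proposition 1 with $\varepsilon/3$. In its first case, (3) gives $V(G)\ge cn^{1-\varepsilon/3}$. In its second case, Theorem 1 gives $V(G)=O(n^{2\varepsilon/3})$. ∎

## 5 Algorithms without Large Cliques

For bounded clique number and $\delta=n/4$, Theorem 1 says that the loss is at least inverse polynomial. We now show that every polynomial rate can be reached. In place of one large clique, the agents choose among very many small ones.

**Theorem 3.** *Fix an even $k\ge4$, and let $r=156k^3$. Let $G$ be the complete $r$-partite graph whose part sizes differ by at most one. Then $L(G,\delta)=O(n^{2-k})$ for every $\delta$. In particular, $V(G,n/4)\ge(k-3)\log n$ for large $n$.*

*Proof.* Implied constants may depend on $k$. Put $m=\lfloor n/(2r)\rfloor$ and $s=78k^2$.

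*The algorithm.* Encode the two bins by signs. Give each agent a default sign $\sigma_i$, as evenly as possible within each part. An agent *flips* if it chooses the other sign.

Divide the parts into two *teams*, each consisting of $s$ ordered *stages* of $k$ parts. Each team keeps a *residual* $\tau$. Initially, $\tau$ is half the sum of $\sigma_ix_i$ over the other team. Each stage subtracts from $\tau$ the sum of $\sigma_ix_i$ over its flipping agents. The signed difference of the two loads is then twice the sum of the two final residuals.

The incoming residual of a stage depends only on the inputs of the other team and of earlier stages. So all agents of the stage know it, and their own inputs are independent of it.

From the $j$-th part of a stage, fix $m$ agents of default sign $(-1)^j$. A *transversal* $T$ consists of one of these agents from each of the $k$ parts. Put $Z_T=-\sum_{i\in T}\sigma_ix_i$. Its density is bounded below on $[-1,1]$ by a positive constant.

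The stage does nothing unless $m^{2-k}<|\tau|\le m^{2/3}$. In that case it is *active*, and we set
$$\lambda=\max\{m^{1/3},2|\tau|\},\qquad J=[-\tau/\lambda,\,-\tau/\lambda+\eta],$$
where $\eta=O(\lambda/m^k)$ is chosen so that $\mathbf{Pr}(Z_T\in J)=\lambda/m^k$. Call $T$ a *hit* if $Z_T\in J$. An agent flips exactly when it belongs to a hit. It can check this, because every transversal is a clique.

*One active stage.* Condition on the past. Let $N$ be the number of hits, and let $P$ be the number of ordered pairs of distinct hits that intersect. Then $\mathbf EN=\lambda$. Given the inputs of one transversal, any other transversal is a hit with probability at most $\eta$. Hence
$$\mathbf EP\le\lambda km^{k-1}\eta=O(\lambda^2/m),\qquad \mathbf{Var}\,N\le\mathbf EN+\mathbf EP=O(\lambda).$$
Say that the stage *fails* if $|N-\lambda|>\lambda^{3/4}$ or $P>\lambda^2m^{-5/6}$. By the inequalities of Chebyshev and Markov, this has probability $O(m^{-1/6})$.

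The residual changes by the sum of $Z_T$ over all hits, up to an error of at most $kP$ caused by agents in several hits. So the outgoing residual satisfies
$$|\tau'|\le|\tau|\,\frac{|N-\lambda|}{\lambda}+N\eta+kP .$$
Suppose that the stage does not fail. The first term is at most $m^{-1/12}|\tau|$. The second is $O(m^{4/3-k})=O(m^{-2/3}|\tau|)$. If $\lambda=m^{1/3}$, then $P<1$ and the third term vanishes. Otherwise it is at most $4k\tau^2m^{-5/6}\le4km^{-1/6}|\tau|$. Thus, for large $m$,
$$|\tau'|\le m^{-1/13}|\tau|.\tag{4}$$

*Failures do limited damage.* We claim that $\mathbf EN^p=O(\lambda^p)$ for each fixed positive integer $p$. Consider a $p$-tuple of transversals whose linear forms $Z_T$ have rank $d$. All its agents lie in $d$ of its transversals that form a basis, so there are $O(m^{kd})$ such tuples. Each tuple consists entirely of hits with probability at most $\eta^d$. To see this, condition on all inputs except $d$ that give a nonzero integer minor. Summing over $d\le p$ proves the claim.

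Take $\varepsilon=1/(20s)$ and $p=20sk$. With probability $1-O(m^{-k})$, every active stage has $N\le\lambda m^\varepsilon$, and so $|\tau'|\le3km^\varepsilon\max\{|\tau|,m^{1/3}\}$. By Hoeffding's inequality, the initial residual has absolute value at most $m^{0.6}$ with probability $1-O(m^{-k})$. On these events, throughout the process,
$$|\tau|\le(3k)^sm^{0.65}\le m^{2/3}.\tag{5}$$

*All stages.* Divide the $s$ stages of a team into $6k$ blocks of $13k$ consecutive stages. The probability that every block contains a failure is $O((m^{-1/6})^{6k})=O(m^{-k})$. By (4) and (5), a block without failures ends with $|\tau|\le m^{2-k}$, and all later stages then do nothing.

Hence $|S_1-S_0|\le4m^{2-k}$ with probability $1-O(m^{-k})$. In that case, an overflow with $S\le2\delta$ requires $S\ge2\delta-4m^{2-k}$. Since $f_n\le1$, the loss is $O(m^{2-k})$. The bound on the value follows from $f_n(n/2)\ge1/(8\sqrt n)$. ∎
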